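# Matrices coupled in a chain. The inverse problem for spacing functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider complex hermitian $n\times n$ matrices coupled in an open chain, with confining polynomial potentials and nonzero couplings, $n\ge1$ being fixed. We show that one spacing function of one matrix, as a function of the position of the interval, determines the whole chain. The only ambiguities are reversal of the chain, affine changes of the unobserved matrices, and elimination of those among them with a quadratic potential. An explicit finite number of moments, depending on $n$ and the degrees, also suffices.

## 1. Introduction

We start with one hermitian $n\times n$ matrix $A$ with probability density proportional to $\exp[-{\rm tr}\,V(A)]$. Throughout, a potential $V$ is a real polynomial of even degree at least two, with positive leading coefficient. The spacing function $E(k,I)$ is the probability of finding exactly $k$ eigenvalues in the domain $I$. The mean density of the eigenvalues is a polynomial times $e^{-V}$ [1], so that

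$$1-E(0,(s,\infty))=\exp[-V(s)+O(\log s)],\qquad s\to+\infty. \tag{1.1}$$

For one matrix, therefore, a single spacing function gives back the potential, up to a constant.

Now take a chain of matrices $A_{-l},\dots,A_0,\dots,A_r$, with $l,r\ge0$, and with density proportional to

$$\exp\Big[-{\rm tr}\sum_{j=-l}^{r}V_j(A_j)+{\rm tr}\sum_{j=-l}^{r-1}c_jA_jA_{j+1}\Big]. \tag{1.2}$$

The $c_j$ are real and nonzero, and (1.2) is assumed integrable. Only the eigenvalues of $A_0$ are observed, and $E(k,I)$ will refer to them. We call the other matrices hidden. They form two *arms*, $(V_1,\dots,V_r)$ and $(V_{-1},\dots,V_{-l})$, either of which may be empty.

The correlation functions of the chain were found by Eynard and Mehta [2], and its spacing functions by Mahoux, Mehta and Normand [3]. The latter observe that a single matrix of the chain obeys the one matrix formulas with minor replacements. We ask how much of the hidden matrices survives in these replacements. Can one tell from $A_0$ how many they are, on which side they lie, and what their potentials are?

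Three operations leave the law of $A_0$ unchanged.

1. One may reverse the chain.
2. One may replace a hidden $A_j$ by $\alpha A_j+\beta$, with real $\alpha\ne0$ and $\beta$, and add constants to the potentials.
3. One may integrate out a hidden matrix whose potential is quadratic. This changes the potentials of its neighbours by terms of degree at most two and, if there are two neighbours, couples them with a nonzero constant. Leading coefficients stay positive, since the density stays integrable.

Repeating the third operation, then rescaling outwards from $A_0$, then shifting, one brings every chain to a *normal form*:

$$c_j=1,\quad V_j(0)=0,\quad \deg V_j=d_j+1;\qquad \text{for } j\ne0,\ \ d_j\ge3 \text{ and } V_j \text{ has no term of degree } d_j. \tag{1.3}$$

All the $d_j$ are odd. It turns out that nothing else is lost. In the following statements a tilde refers to a second chain, with the same $n\ge1$. The lengths, the degrees and the position of $A_0$ are not assumed to be the same in the two chains.

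**Theorem 1.** *Take two chains in normal form, an interval $I\neq\mathbb R$ of positive length, and one integer $k$, $0\le k\le n$. Each of the following conditions implies that the chains are identical up to reversal.*

*(a) $E(k,I+s)=\tilde E(k,I+s)$ for all $s$ in some nonempty open interval.*

*(b) $k\ge1$, $I$ is bounded below, and $E(k,I+s)/\tilde E(k,I+s)=1+O(s^{-\nu})$ as $s\to+\infty$, for every $\nu$.*

*(c) $k\ge1$, $I$ is bounded below, $A_0$ is an end matrix in both chains, and $\log[E(k,I+s)/\tilde E(k,I+s)]=O(s^{\varepsilon})$ as $s\to+\infty$, for every $\varepsilon>0$.*

In case (c) the proof gives an explicit reconstruction by repeated Legendre transforms. The restriction to end matrices in (c) cannot be removed (see appendix).

**Theorem 2.** *For two chains in normal form let $N=\prod_jd_j+\prod_j\tilde d_j$, the products including $j=0$. If their moments $\langle{\rm tr}\,A_0^i\rangle$ agree for $1\le i\le 2nN+N^2/2$, the chains are identical up to reversal.*

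The same method shows when the analogy with one matrix extends to the symmetry of the kernel.

**Theorem 3.** *For $n\ge2$ and a chain in normal form, the eigenvalues of $A_0$ admit a hermitian correlation kernel if and only if the two arms are identical.*

We are not aware of earlier work on this inverse problem. The nearest seems to be that of Eynard [4], where the potentials are given and the moments of the first matrix are related to the integration contours. The recursion (2.2) below and its fractional powers occur in the large $n$ theory of the chain [5]. Differential systems with polynomial coefficients for the chain are due to Bertola, Eynard and Harnad [6]. In statistics, hidden chains are usually identified from several observed variables and for generic parameters [7]. Here one matrix is observed and there are no exceptional parameters.

The difficulty is that the two arms enter only through products. We separate them by computing the differential Galois group of an arm. For an arm with one matrix this is an Airy type equation, whose group was found by Katz [8] (see also [9]). Longer arms arise by iterating Laplace transforms and exponential twists, as in Arinkin's algorithm for rigid connections [10]; our Legendre transforms are the classical counterpart of that algorithm. The separation is an instance of the Goursat–Kolchin–Ribet argument [11].

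From [2, 3] we need the following formulas. For a chain in normal form the correlation functions of $A_0$ are $\det[K(x_i,x_j)]$, with

$$K(x,x')=e^{-[V_0(x)+V_0(x')]/2}\sum_{a=0}^{n-1}f_a(x)g_a(x'),\qquad \int f_a\,g_b\,e^{-V_0}dx=\delta_{ab}. \tag{1.4}$$

Here

$$g_a(x)=\int_{\mathbb R^r}\pi_a(y_r)\,e^{\Phi(x,y)}dy,\qquad \Phi(x,y):=\sum_{j=1}^r\,[\,y_{j-1}y_j-V_j(y_j)\,],\quad y_0:=x, \tag{1.5}$$

where $\pi_a$ is a real polynomial of exact degree $a$, and $g_a=\pi_a$ if $r=0$. The $f_a$ are built in the same way on the other arm. Moreover

$$\sum_{k=0}^nE(k,I)(1+z)^k=\det\Big[\delta_{ab}+z\int_If_a\,g_b\,e^{-V_0}dx\Big]=:\sum_{m=0}^nT_m(I)\,z^m. \tag{1.6}$$

## 2. The integrals over one arm

In this section and the next we fix a nonempty arm $(V_1,\dots,V_r)$ in normal form, and put $d:=d_1\cdots d_r$. For a polynomial $P$ in $y_1,\dots,y_r$ consider the entire function

$$F_P(x):=\int_{\mathbb R^r}P(y)\,e^{\Phi(x,y)}dy. \tag{2.1}$$

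By a *series* we mean a formal Laurent series in descending powers of some root of $x$. All asymptotic statements refer to $x\to+\infty$.

**The maximum of $\Phi$.** Let $q(x):=\max_y\Phi(x,y)$. The critical points of $\Phi$ are $y_j=Y_j(\tau)$, where $Y_0(\tau)=x$ and

$$Y_{r+1}=0,\qquad Y_r=\tau,\qquad Y_{j-1}=V_j'(Y_j)-Y_{j+1}. \tag{2.2}$$

For $0\le j\le r$ the polynomial $Y_j$ has odd degree $d_{j+1}\cdots d_r$ and positive leading coefficient. For large $x$ there is thus only one real root $\tau(x)$, and it gives the maximum. Both $\tau(x)$ and $q(x)$ are convergent series in $x^{-1/d}$ with real coefficients, and $q'=Y_1$.

By Eq. (1.3), and since $Y_2=O(Y_1^{1/3})$, one has $x={\rm const}\cdot Y_1^{d_1}[1+O(Y_1^{-2})]$. Let $Q$ be the sum of the terms of $q$ with positive exponents. Inverting the last relation and integrating gives

$$Q(x)=\alpha\,x^{1+1/d_1}+O(x^{1-1/d_1}),\qquad\alpha>0. \tag{2.3}$$

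In particular $Q$ contains no integer power of $x$. For the empty arm we put $q=Q=0$.

Let $q^{(1)}$ and $Q^{(1)}$ belong to the shorter arm $(V_2,\dots,V_r)$, and put $U:=V_1-q^{(1)}$. Then $q(x)=\max_y[xy-U(y)]$. Hence $U(y)\ge xy-q(x)$ for all $x,y$, with equality at $(x,y)=(Y_0(\tau),Y_1(\tau))$ for large $\tau$. So for large $y$

$$\max_{x\ge0}\,[xy-Q(x)]=U(y)+O(1)=V_1(y)-Q^{(1)}(y)+O(1), \tag{2.4}$$

where we used that $q-Q$ is bounded on $[0,\infty)$. On the right, the positive integer powers give $V_1$ and the other positive powers give $Q^{(1)}$. One repeats the step with $Q^{(1)}$, and stops when the remainder is zero, which by Eq. (2.3) happens only for the empty arm. Thus:

**(A)** *The function $Q$ determines the arm.*

**The conjugates of $Q$.** For $m$ modulo $d$, let $Q_m$, $q_m$, $\tau_m$ result from $Q$, $q$, $\tau$ by the substitution $x^{1/d}\to e^{2\pi im/d}x^{1/d}$. Fix $m\not\equiv0$ and put $\delta_j:=Y_j(\tau)-Y_j(\tau_m)$. Then

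$$\delta_0=0,\qquad\delta_1=(q-q_m)',\qquad\delta_{i+1}=\mu_i\delta_i-\delta_{i-1}, \tag{2.5}$$

where $\mu_i$ is the divided difference of $V_i'$ at $Y_i(\tau)$ and $Y_i(\tau_m)$.

Let $j$ be the first index for which $Y_j(\tau_m)/Y_j(\tau)$ does not tend to one. Since $\tau_m/\tau\to e^{2\pi im/d}$, one has $1\le j\le r$. Also $|\delta_j|\asymp Y_j$, where $\asymp$ denotes equality of orders of magnitude. For $1\le i<j$,

$$|\mu_i|\asymp Y_i^{d_i-1}\asymp Y_{i-1}/Y_i\to\infty .$$

Eq. (2.5) then gives $|\delta_j|\asymp|\mu_1\cdots\mu_{j-1}\delta_1|\asymp x|\delta_1|/Y_{j-1}$, that is

$$x\,|\delta_1|\asymp Y_{j-1}Y_j\to\infty. \tag{2.6}$$

If $Q_m$ were equal to $Q$, then $x\delta_1$ would tend to zero. Conjugating this conclusion, we obtain:

**(B)** *The $d$ functions $Q_0,\dots,Q_{d-1}$ are distinct.*

**The asymptotic expansion.** In Eq. (2.1) put $y_j=Y_j+\epsilon_ju_j$, with $\epsilon_j:=Y_j^{-(d_j-1)/2}$. Then

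$$\Phi-q=\sum_{j=2}^r\epsilon_{j-1}\epsilon_ju_{j-1}u_j-\sum_{j=1}^ru_j^2\,b_j(\epsilon_ju_j/Y_j). \tag{2.7}$$

Here $b_j(t)$ is a polynomial of degree $d_j-1$. Its coefficients are rational in $\tau$ and tend to those of a positive multiple of

$$[(1+t)^{d_j+1}-1-(d_j+1)t]/t^2.$$

This limit has the same even degree and is positive on the real line. So the $b_j$ have a uniform positive lower bound, and $\Phi-q\le-c|u|^2$ for large $x$, with $c>0$.

Write (2.7) as $-\sum\beta_ju_j^2+R$, with constants $\beta_j>0$. The remainder $R$ is a polynomial in $u$ whose coefficients are rational in $\tau$ and $O(1/\tau)$. The inequality

$$\Big|e^R-\sum_{i<\nu}R^i/i!\Big|\le|R|^\nu\max(1,e^R)$$

and the Gaussian bound justify integration term by term. Hence

$$F_P(x)\sim e^{Q(x)}\times(\text{a series in }x^{-1/d}), \tag{2.8}$$

and the series is not zero for $P=1$. The derivative $F_P'=F_{y_1P}$ has an expansion of the same kind. Integrating the latter shows that (2.8) may be differentiated term by term.

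**The differential system.** An integration by parts gives

$$F_{[V_j'(y_j)-y_{j-1}-y_{j+1}]P}=F_{\partial P/\partial y_j},\qquad y_0=x,\quad y_{r+1}=0. \tag{2.9}$$

As $d_j\ge3$, this lowers the total degree in $y_1,\dots,y_r$ of any monomial divisible by $y_j^{d_j}$. Every $F_P$ is therefore a combination, with polynomial coefficients, of the $d$ functions belonging to the monomials $\prod y_j^{a_j}$ with $0\le a_j<d_j$. The column $\mathbf F$ of these functions satisfies

$$\mathbf F'=L(x)\,\mathbf F, \tag{2.10}$$

with a polynomial matrix $L$.

The expansion of $\mathbf F$ is a nonzero formal solution of Eq. (2.10). So are its conjugates, and by (B) these $d$ solutions are independent. They form a formal fundamental matrix

$$\Psi=H\,e^{\Lambda},\qquad\Lambda={\rm diag}(Q_0,\dots,Q_{d-1}), \tag{2.11}$$

where $H$ is an invertible matrix of series. We note three consequences.

First, a linear relation over $\mathbb C(x)$ between the components of $\mathbf F$ would hold for every column of $H$. These components are thus a basis of the space $M$ spanned over $\mathbb C(x)$ by the $F_P$.

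Secondly, $\sum_mQ_m=0$, because $Q$ has no integer powers. So the polynomial ${\rm tr}\,L=(\det H)'/\det H$ is $O(1/x)$, and vanishes.

Thirdly, a change of basis by a long enough truncation of $H$ turns $L$ into a matrix which is $O(x^{1/3})$. By Gronwall's inequality, any actual fundamental matrix $Z$ of Eq. (2.10) satisfies

$$\|Z(x)^{\pm1}\|\le\exp(Cx^{4/3})\qquad\text{for large }x. \tag{2.12}$$

## 3. The Galois group of one arm

The space $M$ is a differential module, i.e. a finite dimensional space over $\mathbb C(x)$ with a derivation. We use the following standard facts [12].

* The solution space of a module carries a faithful representation of a linear algebraic group $\Gamma$, its Galois group. Modules obtained from it by sums, tensor products, duals and subquotients correspond to the representations of $\Gamma$, compatibly with these operations and with isomorphism. The group of such a module is the image of $\Gamma$.
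* $\Gamma$ is connected if $\mathbb C(x)$ is algebraically closed in the field generated by the solutions. If ${\rm tr}\,L=0$, then $\Gamma\subset SL_d$.
* In the basis (2.11), $\Gamma$ contains the formal monodromy, which here is the cyclic shift $m\to m+1$. It also contains the exponential torus. This consists of the matrices ${\rm diag}(\chi(Q_m))$, where $\chi$ runs over the homomorphisms from $\sum_m\mathbb ZQ_m$ to $\mathbb C^*$.

All solutions of Eq. (2.10) are entire, and an algebraic function meromorphic in the plane is rational. So $\Gamma$ is connected. By (B) the exponential torus acts on the $d$ coordinate lines by distinct characters, and the shift permutes these lines transitively. So $\Gamma$ is irreducible. As a connected irreducible subgroup of $SL_d$, it is semisimple.

A maximal torus containing the exponential torus must be diagonal. Its conjugate by the shift is again diagonal, hence equal to it by maximality. Consequently all weights of $\mathbb C^d$ have multiplicity one, and one element of the Weyl group permutes them in a single cycle.

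**The Lie algebra is simple.** Suppose that it splits into two nonzero ideals $\mathfrak h\oplus\mathfrak h'$. Then $\mathbb C^d=W\otimes W'$, with factors of dimensions $a,b>1$. The Weyl element is a single cycle on pairs of weights. It is therefore a single cycle on the weights of each factor, $a$ and $b$ are coprime, and the line $m$ corresponds to the pair $(m\bmod a,\ m\bmod b)$.

The weights of the lines $0$ and $a+b$ then have the same sum as those of the lines $a$ and $b$. Restriction to the exponential torus gives

$$Q_0+Q_{a+b}=Q_a+Q_b. \tag{3.1}$$

With $\eta=e^{2\pi i/d_1}$, the leading terms (2.3) give $(1-\eta^a)(1-\eta^b)=0$. Exchanging the factors if necessary, we may suppose that $d_1$ divides $b$.

Call a matrix *block diagonal* if its $(m,m')$ element vanishes unless $m\equiv m'\pmod{d_1}$. The elements of $\mathfrak h$ act on $W$ only, so they are block diagonal. They are not all diagonal, since $\mathfrak h$ is semisimple.

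On rational matrices consider the derivation $\nabla B:=B'-[L,B]$. The solutions of $\nabla B=0$ are $\Psi C\Psi^{-1}$ with $C$ constant, and $\Gamma$ acts on $C$ by conjugation. The invariant subspace $\mathfrak h$ thus corresponds to a space of rational matrices having the same span as $\Psi\mathfrak h\Psi^{-1}$ over the field of solutions. Clearing denominators, we get a polynomial matrix $B$ for which $\hat B:=H^{-1}BH$ is block diagonal but not diagonal. From $LH=H'+H\Lambda'$ one finds

$$\big(\widehat{\nabla B}\big)_{mm'}=\hat B_{mm'}'-(Q_m'-Q_{m'}')\,\hat B_{mm'}. \tag{3.2}$$

Within a block the leading terms of $Q_m$ and $Q_{m'}$ cancel, so that $Q_m'-Q_{m'}'=O(x^{-1/d_1})$. Hence, for every $\nu$, the polynomial matrices with $\hat B$ block diagonal and $O(x^\nu)$ form a complex vector space stable under $\nabla$. Their degrees are bounded, so this space is finite dimensional. Our $B$ is therefore annihilated by a product of operators $\nabla-c$ with constant $c$.

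For $m\ne m'$, the function $Q_m-Q_{m'}+cx$ is a nonzero sum of positive powers, by (B) and the absence of integer powers in $Q$. The operator $d/dx-(Q_m'-Q_{m'}'+c)$ is then injective on series, as one sees on the leading term. By Eq. (3.2), $\hat B$ must be diagonal. This contradiction shows that the Lie algebra is simple.

**Identification of the group.** The weights form one Weyl orbit, so the representation is minuscule. The minuscule representations of simple Lie algebras are [13]: the exterior powers $\wedge^i\mathbb C^a$ of $sl_a$, $0<i<a$; the standard representations of $sp_{2a}$ and $so_{2a}$; the spin and half-spin representations; those of dimension 27 of $E_6$; and that of dimension 56 of $E_7$. As $d$ is odd, only $sl_a$ and $E_6$ remain.

The Weyl group of $E_6$ consists of integer $6\times6$ matrices, while a primitive 27th root of unity has degree 18. It has therefore no element of order divisible by 27, and $E_6$ is excluded.

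For $sl_a$, some permutation of $a$ letters acts as a single cycle on the subsets with $i$ elements. It has no nonempty proper invariant set, since all those subsets would meet such a set in the same number of letters. It is thus an $a$-cycle. This forces $\binom ai\le a$, i.e. $i=1$ or $i=a-1$. Hence $\Gamma=SL_d$.

Finally, the set $\{Q_m\}$ depends only on the isomorphism class of $M$, and changes sign for the dual module. Complex conjugation of the coefficients sends $Q_m$ to $Q_{-m}$. By (B), and as $d$ is odd, $Q$ is the only member of the set with real coefficients. Two arms with isomorphic modules thus have $\tilde Q=Q$, and coincide by (A). Dual modules would require $\tilde Q=-Q$, against Eq. (2.3). We have proved:

**(C)** *The Galois group of a nonempty arm is $SL_d$. Different nonempty arms have non-isomorphic modules, and the modules of two nonempty arms are never dual to each other.*

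## 4. The spacing function $E(k,I+s)$

We return to the chain, and mark the quantities of the two arms by $-$ and $+$. For an empty arm $M=\mathbb C(x)$ and $d=1$. Then $f_a\in M_-$ and $g_a\in M_+$. Put

$$\Theta:=Q_-+Q_+-V_0, \tag{4.1}$$

and fix $k$ with $1\le k\le n$.

**Products.** Let $\Pi$ be the span over $\mathbb C(x)$ of the products of $k$ functions of $M_-$ and $k$ functions of $M_+$.

Given two chains, consider the Galois group of the direct sum of their four arm modules. It is connected for the same reason as before. By (C) it lies in a product of groups $SL_d$ and projects onto each of them. Its radical is then trivial, so it is semisimple. Choose a system of positive roots.

The solution space of each arm has a highest weight $\varpi$. This is zero for an empty arm. For a nonempty arm it is a fundamental weight, since the Lie algebra acts through one simple ideal $sl_d$, in a representation of dimension $d$. By (C), equal weights mean equal arms. Also, two different nonempty arms belong to different ideals, because their modules would otherwise be isomorphic or dual.

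Now $\Pi$ is a nonzero quotient of

$${\rm Sym}^kM_-\otimes{\rm Sym}^kM_+\quad\text{if the arms differ},\qquad{\rm Sym}^{2k}M_+\quad\text{if they are identical}. \tag{4.2}$$

By the preceding paragraph the module (4.2) is irreducible in either case. So it is isomorphic to $\Pi$, and the highest weight of its solution space is $k(\varpi_-+\varpi_+)$. As fundamental weights are linearly independent, this sum determines the unordered pair $\varpi_-,\varpi_+$. Thus:

**(D)** *The module $\Pi$ is irreducible. If $\Pi\cong\tilde\Pi$, the two chains have the same unordered pair of arms.*

**Integrals of products.** The spacing functions involve the integrals

$$G_{ab}(x):=\int_x^\infty f_a\,g_b\,e^{-V_0}\,dx', \tag{4.3}$$

and we must get back from these to the products. We work with functions defined for large real $x$. Consider products of $k$ factors, each of which is either some $G_{ab}$, or a function $fg\,e^{-V_0}$ with $f\in M_-$, $g\in M_+$. Let $X_i$ be the span over $\mathbb C(x)$ of the products with at most $i$ factors of the first kind. These are differential modules, and

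$$e^{-kV_0}\Pi=X_0\subset X_1\subset\dots\subset X_k. \tag{4.4}$$

The module $X_0$ is irreducible by (D). We claim that it is the only irreducible submodule of $X_k$.

Let $S$ be an irreducible submodule, and $i$ the least index with $S\subset X_i$. Suppose $i\ge1$. Then $S$ embeds in $X_i/X_{i-1}$. Modulo $X_{i-1}$ a product of $i$ integrals behaves as a constant under differentiation. So $X_i/X_{i-1}$ is a sum of quotients of

$$\big(M_-\otimes M_+\otimes\mathbb C(x)e^{-V_0}\big)^{\otimes(k-i)}. \tag{4.5}$$

This module is completely reducible, being a rank one twist of a module with semisimple group. Hence $S$ is a quotient of it. The images in $S$ of its basis vectors form a nonzero solution $v$ of the system with fundamental matrix $e^{-(k-i)V_0}(Z_-\otimes Z_+)^{\otimes(k-i)}$. By Eq. (2.12),

$$\|v(x)\|\ge\exp[-(k-i)V_0(x)-Cx^{4/3}]. \tag{4.6}$$

But by Eq. (2.8) every element of $X_k$ is $O(\exp[-kV_0+Cx^{4/3}])$. Since $\deg V_0\ge2$, this is a contradiction, and the claim follows.

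By Eq. (2.8) and integration by parts in Eq. (4.3), each element of $X_k$ has an asymptotic expansion $e^{k\Theta}\times(\text{series})$. Taking the expansion is linear over $\mathbb C(x)$ and commutes with differentiation. Its kernel is therefore a submodule. It does not contain $X_0$, because the expansions of the functions $F_1$ of the two arms are not zero. By the claim the kernel is zero. Thus:

**(E)** *Every nonzero submodule of $X_k$ has $X_0$ as its only irreducible submodule, and an element of $X_k$ is determined by its asymptotic expansion.*

**Proof of Theorem 1.** Suppose first that $k\ge1$ and $I$ is bounded below. After a shift of $s$ we may take $I=(0,\ell)$, with $0<\ell\le\infty$.

The function $T_k((s,\infty))$ is the sum of the principal $k\times k$ minors of $[G_{ab}(s)]$, and so lies in $X_k$. It equals $\sum_m\binom mkE(m,(s,\infty))$, which is positive. By (E),

$$T_k((s,\infty))\sim e^{k\Theta(s)}\,t(s), \tag{4.7}$$

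with a *nonzero* series $t$. Eq. (1.6) gives

$$E(k,I+s)=\sum_{m=k}^n(-1)^{m-k}\binom mk\,T_m(I+s). \tag{4.8}$$

The terms with $m>k$ are $O(s^Ce^{m\Theta})$ and do not contribute to the expansion. For finite $\ell$ the upper end of the interval does not contribute either, since $\Theta(s+\ell)-\Theta(s)\le-cs$ for large $s$, with $c>0$. Hence $E(k,I+s)$ also has the expansion (4.7). In particular

$$\log E(k,I+s)=k\,[\,Q_-(s)+Q_+(s)-V_0(s)\,]+O(\log s). \tag{4.9}$$

Under (b) or (c), the finite sum of positive powers $\Theta-\tilde\Theta$ is $O(s^\varepsilon)$ for every $\varepsilon>0$, so it vanishes. Its integer powers give $V_0=\tilde V_0$.

In case (c) we may reverse the chains so that $Q_-=\tilde Q_-=0$. Then $Q_+=\tilde Q_+$, and (A) completes the proof.

In case (b) we also have $t=\tilde t$. By (E), the modules generated by $T_k((s,\infty))$ and by $\tilde T_k((s,\infty))$ are both isomorphic to the module generated by $e^{k\Theta}t$. Their unique irreducible submodules $X_0$ and $\tilde X_0$ are then isomorphic. As $V_0=\tilde V_0$, it follows that $\Pi\cong\tilde\Pi$, and (D) completes the proof.

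In case (a), both sides are entire functions of $s$ by Eq. (1.6), so they agree for all $s$. The identity $E(k,(-\infty,s))=E(n-k,(s,\infty))$ reduces the problem to intervals bounded below. For $k\ge1$ we apply (b). For $k=0$, the function $1-E(0,I+s)=T_1-T_2+\cdots$ has the expansion (4.7) with $k=1$, and the proof of (b) applies to it. ∎

The probability that the $k$th largest eigenvalue of $A_0$ exceeds $s$ is $\sum_{m\ge k}E(m,(s,\infty))$, and it too has the expansion (4.7). So the law of any one ordered eigenvalue, of known rank, determines the chain in the same sense. The same holds for the mean density $K(x,x)$, whose integral over $(s,\infty)$ is $T_1((s,\infty))$.

## 5. The moments and the kernel

**Proof of Theorem 2.** For a polynomial $P$ in $x_{-l},\dots,x_r$ put

$$J_P(t):=\int P\,\exp\Big[tx_0-\sum_jV_j(x_j)+\sum_jx_jx_{j+1}\Big]\prod_jdx_j. \tag{5.1}$$

By Eqs. (1.4) and (1.5), $\langle{\rm tr}\,e^{tA_0}\rangle=J_P(t)$ for some $P$ of degree at most $2n-2$.

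Integrating by parts as in Eq. (2.9), one can eliminate any factor $x_j^{d_j}$ of a monomial; for $j=0$ a term proportional to $t$ appears. No step raises the total degree in the $x_j$ and $t$. Every step lowers the weighted degree in which $x_0$ counts two, the other $x_j$ one, and $t$ zero. The process therefore ends, and

$$J_P=\sum_{\mathbf a}p_{\mathbf a}(t)\,J_{x^{\mathbf a}},\qquad0\le a_j<d_j,\qquad\deg p_{\mathbf a}\le\deg P-|\mathbf a|, \tag{5.2}$$

where $|\mathbf a|=\sum a_j$.

Collect the functions $J_{x^{\mathbf a}}$ of both chains in a column $\mathbf J$ of length $N$. Applying Eq. (5.2) to $x_0x^{\mathbf a}$ gives $\mathbf J'=B\mathbf J$, with a polynomial matrix satisfying $\deg B_{\mathbf{ab}}\le|\mathbf a|+1-|\mathbf b|$. The difference of the two functions $\langle{\rm tr}\,e^{tA_0}\rangle$ is $u=p^{(0)}\mathbf J$, with a polynomial row $p^{(0)}$. Then $u^{(i)}=p^{(i)}\mathbf J$, where

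$$p^{(i+1)}=\frac{dp^{(i)}}{dt}+p^{(i)}B,\qquad\deg p^{(i)}_{\mathbf a}\le2n-2+i-|\mathbf a|. \tag{5.3}$$

Suppose $u\not\equiv0$. We bound its order at zero by the classical Wronskian argument (cf. [14]). Let $m\le N$ be maximal such that $p^{(0)},\dots,p^{(m-1)}$ are independent over $\mathbb C(t)$. Let $R$ be the matrix with these rows, and $Z$ a fundamental matrix for $B$. Both $Z$ and $Z^{-1}$ are entire.

The components of $p^{(0)}Z$ satisfy one linear differential equation of order $m$, and the matrix $RZ$ of their successive derivatives has rank $m$. They therefore span a complex space of dimension $m$, which contains $u$. Complete $u$ to a basis of this space, with Wronskian matrix $W$. Then $R=WCZ^{-1}$ with a constant matrix $C$.

Every $m\times m$ minor of $R$ is thus $\det W$ times an entire function. One of these minors is a nonzero polynomial, whose degree is bounded by Eq. (5.3). Hence

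$${\rm ord}_0\,u-(m-1)\le{\rm ord}_0\det W\le m(2n-2)+\tfrac12m(m-1). \tag{5.4}$$

This gives ${\rm ord}_0\,u<2nN+N^2/2$, contrary to the equality of the moments; note that $u(0)=0$. So $u\equiv0$, and the mean densities agree. The last remark of section 4 completes the proof. ∎

**Proof of Theorem 3.** If the arms are identical, the $f_a$ and the $g_a$ span the same real space. The kernel (1.4) is then that of an orthogonal projection, and is symmetric.

Conversely, let a hermitian kernel $K_1$ give the same correlation functions, almost everywhere. Put

$$\alpha=K(x,y)K(y,z)K(z,x),\qquad\beta=K(x,z)K(z,y)K(y,x),$$

and let $\gamma$ be the first product formed with $K_1$. The correlation functions of orders one, two and three give $\alpha\beta=|\gamma|^2$ and $\alpha+\beta=2\,{\rm Re}\,\gamma$. So $(\alpha-\beta)^2=-4({\rm Im}\,\gamma)^2$. As $\alpha$ and $\beta$ are real and continuous, they are equal everywhere. With $\kappa(x,y):=\sum_af_a(x)g_a(y)$ this reads

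$$\kappa(y,z)\,\kappa(x,y)\,\kappa(z,x)=\kappa(z,y)\,\kappa(x,z)\,\kappa(y,x). \tag{5.5}$$

Suppose that the arms differ, the left one, say, being nonempty. By Eq. (4.2) with $k=1$, multiplication of functions is injective on $M_-\otimes M_+$. For fixed $y,z$, Eq. (5.5) is therefore an equality between two pure tensors. They are nonzero if $\kappa(y,z)\ne0$, because $f_0$ and $g_0$ have no real zeros. In that case $\kappa(\cdot,z)$ is a rational multiple of $\kappa(\cdot,y)$.

Now let $z$ vary in a small interval where $\kappa(y,z)\neq0$. Since the $g_a$ are analytic and independent, the functions $\kappa(\cdot,z)$ span all the $f_a$. So $f_1/f_0$ is rational. But $f_0$ and $f_1$ span the integrals (2.1) for the monomial $1$ and for the last variable of the arm, and these belong to a basis of $M_-$. This is a contradiction. ∎

Theorems 1 and 2 are statements of uniqueness at fixed $n$. They give no estimate of the stability of the reconstruction, and say nothing about what is retained in the limit $n\to\infty$. The example below shows how faint the trace of a distant matrix is.

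## Appendix

Take an arm of quartic potentials. In normal form these are

$$V_j(y)=\frac{y^4}{4\lambda_j^3}+\frac{a_j}{2}y^2+b_jy,\qquad\lambda_j>0. \tag{A.1}$$

Define $s_0:=s$ and $s_j:=\lambda_js_{j-1}^{1/3}$. The maximum of $sy-U(y)$ is reached at $y=s_1+O(s^{-1/3})$, and $U''=O(s^{2/3})$ in that range. Hence

$$q(s)=ss_1-V_1(s_1)+q^{(1)}(s_1)+O(1),$$

and by induction

$$Q(s)=\sum_{j=1}^r\Big[\frac34s_{j-1}s_j-\frac{a_j}2s_j^2-b_js_j\Big]. \tag{A.2}$$

If $A_0$ is an end matrix, the analogue of Eq. (1.1) is $1-E(0,(s,\infty))=\exp[-V_0(s)+Q(s)+O(\log s)]$. The matrix at distance $j$ appears in this exponent through the three powers

$$s^{4/3^j},\qquad s^{2/3^j},\qquad s^{1/3^j}. \tag{A.3}$$

All these powers are different, and their coefficients give $\lambda_j$, $a_j$, $b_j$ one after the other. The number of hidden matrices is the number of powers $s^{4/3^j}$, $j\ge1$, which are present.

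Now let $A_0$ be the middle one of three matrices, with $V_{\pm1}(y)=y^4/(4\lambda_\pm^3)$. For $k\ge1$, Eq. (4.9) becomes

$$\log E(k,(s,\infty))=k\Big[\frac34(\lambda_-+\lambda_+)\,s^{4/3}-V_0(s)\Big]+O(\log s). \tag{A.4}$$

To this precision only the sum $\lambda_-+\lambda_+$ is seen, so the precision of Theorem 1(c) is not enough for an interior matrix. By Theorem 1(b), the complete expansion determines the unordered pair $\lambda_-,\lambda_+$.
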